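# Which Classes of Languages Can Be Learned in Polynomial Time with Correction Queries? A Trichotomy for Constraint Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when correction queries alone suffice for efficient learning of fixed-length languages defined by constraints and hidden variables. For every finite set of constraint types that includes the constants, either all definable languages can be learned in deterministic polynomial time, or exponentially many queries are needed even for targets with linear-size definitions. The second case occurs exactly when the constraints can express a combination lock, and this is decidable. The learnable classes include linear codes, cosets of permutation groups of fixed degree acting letterwise, and sublattices, and the known result on pattern languages is a special case. We also determine what can be gained by changing the correcting string: if any notion of correction makes such a class efficiently learnable, then so does the closest string in edit distance, provided that queries may contain a blank symbol.

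**Key words:** Correction queries, constraint languages, polymorphisms, polynomial algorithms, lower bounds.

## 1 Introduction

A teacher can usually repair a faulty sentence, but can seldom tell whether a whole grammar is right. It is therefore natural to ask how much can be learned, in reasonable time, from repairs alone.

Angluin's algorithm for regular languages [4] needs equivalence queries as well as membership queries (MQs). Becerra-Bonache, Dediu and Tîrnăucă [7] replaced MQs by *correction queries* (CQs), in which the teacher completes a prefix to a string of the language. Tîrnăucă and Kobayashi [25] characterized the classes learnable with CQs alone when time is unlimited. Tîrnăucă and Knuutila [24] then studied polynomial time. They gave algorithms for the $k$-reversible languages [3] and the pattern languages [1], observed that complements of singletons are hard, and asked what happens under other corrections, such as the closest string in edit distance. Later work treats particular classes with related queries: balls of strings [8], regular languages [16] and shuffle ideals [21].

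We locate the exact boundary of efficient learning for the languages of fixed length that are defined by conjunctions of constraints with hidden variables. Their learnability has been studied in other models. Extending results of Dalmau and Jeavons [15], Idziak et al. [18] showed that an *edge polymorphism* makes them learnable with equivalence queries. Chen and Valeriote [14] proved matching hardness results under cryptographic assumptions. To our knowledge, no classification was known for corrections.

The boundary for CQs turns out to be a different one. Suppose that the constraints can define two languages

$$K E\cup K_0F \qquad\text{and}\qquad KE\cup K_1F,$$

where $E\subsetneq F$ are nonempty sets of letters and $K_0,K_1$ are disjoint nonempty subsets of $K$. Then they can hide an extra last letter behind a long secret key. This is the combination lock of Moore [20], also used by Angluin [2]. Our main result is that, for finitely many constraint types, *this is the only obstacle*. If there is no lock, two prefixes can be merged into one that keeps a hidden continuation of either. We show that polynomially many merges uncover the whole language, even when its minimal automaton is exponentially large.

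Section 2 gives the definitions and the results we use from universal algebra. Section 3 presents the algorithm. Section 4 proves the lower bounds, which need no complexity assumptions. Section 5 treats edit distance and states the classification, and Section 6 concludes.

## 2 Preliminaries

We fix an ordered alphabet $\Sigma$ with $l\ge2$ letters. The empty string is $\lambda$, and $[n]=\{1,\dots,n\}$. We write $w[i]$ for the $i$-th letter of $w$, and $w[J]$ for the restriction of $w$ to a set $J$ of positions. For a language $L$, let $L[J]=\{w[J]\mid w\in L\}$ and $\mathit{Tail}_L(u)=\{v\mid uv\in L\}$. A *block language of length $n$* is a subset of $\Sigma^n$, where $n\ge1$.

### 2.1 Query Learning

The learner asks queries about a target $L$ and must identify it exactly. We use two types of queries.

- *Correction queries.* The answer $C_L(u)$ to $u\in\Sigma^*$ is the least string of $\mathit{Tail}_L(u)$, ordered by length and then lexicographically. It is the symbol $\theta$ if there is no such string.
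- *Edit correction queries* (ECQs). The query is a string over $\Sigma\cup\{\#\}$, where $\#\notin\Sigma$ is a blank. The answer is the string of $L$ closest to it in Levenshtein distance, with ties broken by the same order. It is $\theta$ if $L=\emptyset$.

More generally, a *correction policy* assigns to each query a well-ordered set of admissible strings, independently of the target. The teacher returns the least admissible string in $L$, or $\theta$ if there is none. MQs, CQs and ECQs all arise in this way.

For a class of block languages, *polynomial time* means time polynomial in the length $n$ of the target. The alphabet and the class are fixed. As in [24], *PolCorQ* denotes the collection of classes learnable in polynomial time with CQs.

### 2.2 Closed Classes

A class $\mathcal C$ of block languages is *closed* if

- it contains $\{a\}$ for every $a\in\Sigma$, and the language $\{aa\mid a\in\Sigma\}$;
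- it is closed under intersection, concatenation, permutation of positions and deletion of a position.

The least closed class containing a set $\Gamma$ of block languages consists of the languages definable by existentially quantified conjunctions of constraints from $\Gamma$, equalities and constants. Each variable stands for one letter. We call this class *finitely generated* if $\Gamma$ can be chosen finite.

An operation $h:\Sigma^k\to\Sigma$ acts letterwise on $k$ strings of equal length. It is a *polymorphism* of $\mathcal C$ if every member of $\mathcal C$ is closed under it.

**Theorem 1 (Geiger [17], Bodnarchuk et al. [11]).** *A block language belongs to a closed class $\mathcal C$ if and only if it is closed under all polymorphisms of $\mathcal C$.*

Since $\{a\}\in\mathcal C$, every polymorphism is *idempotent*: $h(a,\dots,a)=a$. Fixing some positions of a member of $\mathcal C$ to given letters, and deleting these positions, again gives a member of $\mathcal C$.

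Let $B\subseteq\Sigma^{l^2}$ be the set of value tables of the binary polymorphisms of $\mathcal C$. We identify such an operation with its table. Compositions of polymorphisms are polymorphisms, so $B\in\mathcal C$.

**Definition 1.** A closed class $\mathcal C$ *has a lock* if there are sets $\emptyset\ne E\subsetneq F\subseteq\Sigma$, a block language $K$, and disjoint nonempty sets $K_0,K_1\subseteq K$ such that

$$Q_j=KE\cup K_jF\ \in\ \mathcal C\qquad(j=0,1).$$

It *has long disjunctions* if there are sets $\emptyset\ne E\subsetneq F\subseteq\Sigma$ such that, for all $m\ge1$,

$$D_m=\{a_1\cdots a_m\in F^m\mid a_i\in E\text{ for some }i\}\ \in\ \mathcal C.$$

An *edge operation* is an operation $e$ of arity $d+3$, for some $d\ge0$, satisfying

$$e(y,y,x,x,\dots,x)=x,\qquad e(y,x,y,x,\dots,x)=x,$$
$$e(x,x,x,\;x,\dots,y,\dots,x)=x.$$

In the last identity the single $y$ may occupy any of the last $d$ places.

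**Theorem 2 (Marković, Maróti and McKenzie [19], with [9]).** *A closed class has an edge polymorphism if and only if it does not have long disjunctions.*

In [19] the pair $(E,F)$ is called a cube term blocker.

**Theorem 3 (Barto [5], with [9, 22]).** *Let $\mathcal C$ be a finitely generated closed class with no edge polymorphism. Then some $T\in\mathcal C$ with $T\subseteq BBB$ has the following properties. For each $b\in B$, the relation $T_b=\{(c,c')\mid bcc'\in T\}$ is an equivalence on $B$. Moreover, $T_b=B\times B$ for some, but not all, $b\in B$.*

This statement combines two results. By [5] and [9], the algebra of polymorphisms generates a variety that is not congruence modular. Its free algebra on two generators is $B$. In an idempotent variety that is not congruence modular, $B\times B$ has a congruence below the kernel of the first projection that collapses some, but not all, fibres. This is the modularity blocker of McGarry and Opršal [22]; see also [12]. The language $T$ encodes that congruence.

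## 3 Learning Lock-Free Classes with CQs

Let $L\subseteq\Sigma^n$ be nonempty, and let $L_i$ be the set of its prefixes of length $i$. For $u\in L_{i-1}$ put

$$\mathit{Next}(u)=\{a\in\Sigma\mid ua\in L_i\}.$$

This set can be found with $l$ CQs. If $L$ belongs to a closed class, so do $L_i$ and $\mathit{Next}(u)$.

We first describe the hypotheses. They are a variant of the compact representations of Bulatov and Dalmau [13] and Berman et al. [9]. Proposition 1 adapts the corresponding result of [9, 18].

Suppose that $L$ is closed under an edge operation $e$ of arity $d+3$. Write $\langle G\rangle$ for the closure of a set $G$ under $e$. We call $G\subseteq L$ a *frame* of $L$ if:

- **(F1)** $G[J]=L[J]$ whenever $|J|\le d+1$;
- **(F2)** for each letter $a$ occurring at a position $i$ in $L$, there is $u\in L_{i-1}$ with $a\in\mathit{Next}(u)$ such that every $ub$ with $b\in\mathit{Next}(u)$ is a prefix of a string in $G$.

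**Proposition 1.** *If $G$ is a frame of $L$, then $\langle G\rangle=L$. Given $G$ and $w$, one can decide in polynomial time whether $w\in L$.*

*Proof.* Let $w\in L$. For $i=0,\dots,n$ we construct a string of $\langle G\rangle$ that agrees with $w$ on $[i]$. For $i=0$ any string of $G$ will do.

Suppose that $x\in\langle G\rangle$ agrees with $w$ on $[i-1]$. Put $a=w[i]$, $c=x[i]$, and $\varphi(b)=e(a,a,b,a,\dots,a)$ for $b\in\Sigma$.

For any $g\in L$ with $g[i]=a$, the string $e(w,g,x,g,\dots,g)\in L$ agrees with $g$ on $[i-1]$ and has $\varphi(c)$ at position $i$. Hence, by (F2), $G$ contains strings $g,g'$ that agree on $[i-1]$ and satisfy $g[i]=a$ and $g'[i]=\varphi(c)$. For a string $v$ with $v[i]=a$, define

$$v'=e(g,v,g',v,\dots,v).$$

Then $v'$ agrees with $v$ on $[i-1]$, and $v'[i]=\varphi(\varphi(c))$.

For $0\le j<i$ and $J\subseteq\{j+1,\dots,i-1\}$ with $|J|\le d$, we now construct $v(j,J)\in\langle G\rangle$ agreeing with $w$ on $[j]\cup J\cup\{i\}$.

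1) If $j=0$, such a string exists in $G$ by (F1).

2) If $j>0$ and $|J|<d$, take $v(j-1,J\cup\{j\})$.

3) If $j>0$ and $|J|=d$, write $J\cup\{j\}=\{j_0,\dots,j_d\}$ and let
$$v_t=v\big(j-1,(J\cup\{j\})\setminus\{j_t\}\big),\qquad \psi(z)=e(v_0,v_0,z,v_1,\dots,v_d).$$
If $z$ agrees with $w$ on $[j]\cup J$, then so does $\psi(z)$, by the first and third edge identities. Also $\psi(z)[i]=\varphi(z[i])$. Take $z=\psi(\psi(x))$ and put
$$v(j,J)=e(v_0',v_0,z,v_1,\dots,v_d).$$
This string agrees with $\psi(z)$ on $[i-1]$, hence with $w$ on $[j]\cup J$. Since $v_0'[i]=z[i]=\varphi(\varphi(c))$, its $i$-th letter is $a$ by the second identity.

The string $v(i-1,\emptyset)$ agrees with $w$ on $[i]$, which completes the induction.

The construction applies $e$ only $O(n^{d+2})$ times. To test an arbitrary $w\in\Sigma^n$, run it, and reject if $G$ lacks one of the required strings $g$, $g'$ or $v(0,J)$. If nothing is lacking, it produces $w$, so $w\in\langle G\rangle\subseteq L$. □

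The difficulty lies in obtaining (F1). A CQ cannot prescribe a late position without prescribing all the earlier ones. The next two lemmas overcome this. The first says that a second continuation of a prefix can be recognized locally.

**Lemma 1.** *Let $L$ be closed under $e$, and let $u\in L_{i-1}$, $c\in\mathit{Next}(u)$ and $a\in\Sigma$. Suppose that for each $J\subseteq[i-1]$ with $|J|\le d$ there is $v\in L_{i-1}$ with $v[J]=u[J]$ and $a,c\in\mathit{Next}(v)$. Then $a\in\mathit{Next}(u)$.*

*Proof.* We show by induction on $|J|$ that such a $v$ exists for every $J\subseteq[i-1]$. If $|J|>d$, choose distinct $j_0,\dots,j_d\in J$, and let $v_t$ be a suitable string for $J\setminus\{j_t\}$. Then $v=e(v_0,v_0,u,v_1,\dots,v_d)$ agrees with $u$ on $J$. Moreover, $L_i$ contains

$$vc=e(v_0c,\,v_0c,\,uc,\,v_1c,\dots,v_dc)\quad\text{and}\quad va=e(v_0c,\,v_0a,\,uc,\,v_1a,\dots,v_da).$$

Taking $J=[i-1]$ proves the lemma. □

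A *covering pair* of $\mathcal C$ consists of sets $\emptyset\ne E\subsetneq F\subseteq\Sigma$ in $\mathcal C$ with no member of $\mathcal C$ strictly between them. A binary polymorphism $f$ is a *merge* for $(E,F)$ if the following holds for all $R\in\mathcal C$ and all strings $u,v$ with $uE\cup vE\subseteq R$:

$$uF\subseteq R\ \text{ or }\ vF\subseteq R\quad\Longrightarrow\quad f(u,v)F\subseteq R.$$

This is a form of binary absorption in the sense of Barto and Kozik [6].

**Lemma 2.** *A closed class has no lock if and only if every covering pair has a merge. If it has a lock, it has one with $K=B$.*

*Proof.* Suppose that there is no lock with $K=B$, and let $(E,F)$ be a covering pair. Let $\pi_0,\pi_1\in B$ be the two projections. Let $Q_j$ be the least member of $\mathcal C$ containing $BE\cup\{\pi_j\}F$. Then $Q_j\subseteq BF$.

For $g\in B$, the set $\mathit{Tail}_{Q_j}(g)$ belongs to $\mathcal C$ and lies between $E$ and $F$, so it equals one of them. Thus $Q_j=BE\cup K_jF$ for a set $K_j\subseteq B$ containing $\pi_j$. As this is not a lock, there is $f\in K_0\cap K_1$.

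To see that $f$ is a merge, let $R\in\mathcal C$ and $uE\cup vE\subseteq R$. The language

$$P=\{ga\mid g\in B,\ a\in\Sigma,\ g(u,v)a\in R\}$$

is closed under all polymorphisms, so $P\in\mathcal C$. It contains $BE$, because $g(u,v)c=g(uc,vc)\in R$ for $c\in E$. If $uF\subseteq R$, then $P$ contains $\{\pi_0\}F$ and hence $Q_0$. If $vF\subseteq R$, then likewise $P$ contains $Q_1$. In both cases $\{f\}F\subseteq P$, that is, $f(u,v)F\subseteq R$.

Conversely, suppose that all covering pairs have merges, and that there is a lock. Take $y_j\in K_j$. The sets $E=\mathit{Tail}_{Q_0}(y_1)$ and $F=\mathit{Tail}_{Q_0}(y_0)$ belong to $\mathcal C$. Choose a covering pair $(E,F')$ with $F'\subseteq F$, and a merge $f$ for it. Then $f(y_0,y_1)F'$ is contained in both $Q_0$ and $Q_1$. Hence $f(y_0,y_1)\in K_0\cap K_1$, a contradiction. □

### 3.1 The Algorithm

Let $\mathcal C$ have neither a lock nor long disjunctions. Fix an edge polymorphism $e$ of arity $d+3$, and a merge $f_{E,F}$ for each covering pair. These finitely many tables are all that the algorithm knows about $\mathcal C$.

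We extend a merge to nonempty lists by $f(u_1)=u_1$ and

$$f(u_1,\dots,u_N)=f(f(u_1,\dots,u_{N-1}),u_N).$$

Put $r=ld$. During stage $i$, a *window* is a set $I\subseteq[i-1]$ with $|I|\le r$. Whenever a string $u$ enters the set $U$ below, the learner asks $C_L(ua)$ for all $a\in\Sigma$, and so finds $\mathit{Next}(u)$.

**Algorithm 1** Learning a lock-free class with CQs

```
 1: w := C_L(λ); if w = θ, output the empty language and halt
 2: n := |w|, G := {w}
 3: for i := 1 to n do
 4:    H := G
 5:    while there are h = e(h_1,...,h_{d+3}), with all h_t in H, and a
          window I such that h[I ∪ {i}] is not in H[I ∪ {i}], add h to H
 6:    for each window I and each element of H[I ∪ {i}], choose one string
          of H realizing it; let U be the set of their prefixes of length i-1
 7:    repeat l-1 times
 8:       Z := ∅
 9:       for each covering pair (E,F), window I and p in U[I] do
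10:          list all u_1,...,u_N in U with u_t[I] = p and E ⊆ Next(u_t)
11:          if N > 0, add f_{E,F}(u_1,...,u_N) to Z
12:       U := U ∪ Z
13:    add ua·C_L(ua) to G for all u in U and a in Next(u)
14: output G
```

### 3.2 Correctness and Termination

All operations used are polymorphisms, so $G,H\subseteq L$ and $U\subseteq L_{i-1}$ throughout stage $i$.

For $X\subseteq\Sigma$, call $u\in L_{i-1}$ *$(X,t)$-covered* if, for every $I\subseteq[i-1]$ with $|I|\le t$, some $v\in U$ satisfies $v[I]=u[I]$ and $X\subseteq\mathit{Next}(v)$. This property persists when $U$ grows. The key point is that one round of merging enlarges $X$ for all prefixes $u$ at once, including those the learner has never seen.

**Lemma 3.** *Let $(E,F)$ be a covering pair, let $F\subseteq\mathit{Next}(u)$, and let $d\le t\le r$. If $u$ is $(E,t)$-covered before an execution of lines 8–12, then it is $(F,t-d)$-covered afterwards.*

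*Proof.* Fix $I\subseteq[i-1]$ with $|I|\le t-d$. Let $u_1,\dots,u_N$ be the list formed for $(E,F)$, $I$ and $p=u[I]$. It is nonempty because $u$ is $(E,t)$-covered. Put $z=f_{E,F}(u_1,\dots,u_N)$. By idempotence, $z[I]=u[I]$ and $E\subseteq\mathit{Next}(z)$. It remains to show that $F\subseteq\mathit{Next}(z)$.

Let $J\subseteq[i-1]$ with $|J|\le d$. Since $|I\cup J|\le t$, some member $u_h$ of the list agrees with $u$ on $I\cup J$. Put

$$z'=f_{E,F}(u_1,\dots,u_{h-1},u,u_{h+1},\dots,u_N).$$

Operations act letterwise, so $z'[J]=z[J]$. All arguments and intermediate values in this expression can be continued by every letter of $E$. The argument $u$ can be continued by every letter of $F$. By the definition of a merge, so can every value computed from it. Hence $F\subseteq\mathit{Next}(z')$.

Lemma 1, applied to $z$ with any $c\in E$ and $a\in F$, now gives $a\in\mathit{Next}(z)$. □

**Proposition 2.** *If $L\in\mathcal C$ is nonempty, Algorithm 1 outputs a frame of $L$.*

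*Proof.* We show that after stage $i$ the prefixes of length $i$ of the strings in $G$ form a frame of $L_i$.

Let $u\in L_{i-1}$. At the start of stage $i$, some $x\in\langle G\rangle$ has prefix $u$. This is trivial for $i=1$. For $i>1$ it follows from the induction hypothesis and Proposition 1,by applying $e$ to whole strings instead of their prefixes.

After line 5, each set $H[I\cup\{i\}]$ contains $G[I\cup\{i\}]$ and is closed under $e$. It therefore contains $x[I\cup\{i\}]$. So after line 6 the prefix $u$ is $(\{c\},r)$-covered, where $c=x[i]\in\mathit{Next}(u)$.

Both $\{c\}$ and $\mathit{Next}(u)$ belong to $\mathcal C$. They are joined by a chain of at most $l-1$ covering pairs. Since $r-(l-1)d=d$, Lemma 3 shows that $u$ is $(\mathit{Next}(u),d)$-covered when line 13 is reached.

This holds for every $u\in L_{i-1}$. Line 13 therefore establishes (F1) for all sets $J$ with largest element $i$. Taking $I=\emptyset$ in the definition of covering shows that it also establishes (F2) at position $i$. The conditions at earlier positions remain true, because $G$ only grows. □

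Each iteration of line 5 enlarges one of finitely many projections of $H$, and all the other loops are bounded. Thus the algorithm terminates.

### 3.3 Time Analysis and Query Complexity

A stage has $O(n^r)$ windows, each with a bounded number of possible contents. Hence line 5 adds $O(n^r)$ strings, and $|U|=O(n^r)$. The learner asks $l|U|$ queries per stage, so both the total number of CQs and the size of $G$ are $O(n^{r+1})$.

The search in line 5 ranges over $|H|^{d+3}$ tuples and $O(n^r)$ windows, which is polynomial in $n$. The other lines also take polynomial time. We have proved the following.

**Theorem 4.** *A closed class with no lock and no long disjunctions is in PolCorQ. If it has an edge polymorphism of arity $d+3$, then $O(n^{ld+1})$ CQs suffice. Membership in the hypothesis is decidable in polynomial time.*

The proof never uses the minimality of corrections. The teacher may return any completion.

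## 4 Locks and Disjunctions

Both lower bounds use a standard adversary argument.

**Lemma 4.** *Let $L^s$, for $s\in\{0,1\}^m$, be distinct languages, and let $M$ be a language. Suppose that each query has the same answer for $L^s$ as for $M$, for all but at most one $s$. Then a randomized learner asking at most $t$ queries identifies a uniformly chosen $L^s$ with probability at most $(t+1)2^{-m}$.*

*Proof.* Fix the random bits and run the learner on $M$ for at most $t$ queries. For all but $t$ values of $s$, the run on $L^s$ is the same. Its output is correct for at most one of them. □

### 4.1 Lower Bounds

**Proposition 3.** *If a closed class has a lock, then learning it with success probability $2/3$ requires $2^{\Omega(n)}$ CQs for infinitely many $n$.*

*Proof.* Let $K\subseteq\Sigma^p$. For $s\in\{0,1\}^m$, the conjunction of the constraints $y_ja\in Q_{s_j}$, for $j\in[m]$, defines

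$$L^s=K^mE\ \cup\ K_{s_1}\cdots K_{s_m}F.$$

These languages belong to the class and have length $pm+1$. Put $M=K^mE$.

All these languages have the same set $K^m$ of prefixes of length $pm$. Consider a query $u$. If $|u|\le pm$, let $y$ be the least string in $K^m$ with prefix $u$. If $|u|>pm$, let $y$ be the prefix of $u$ of length $pm$. If there is no such $y$ in $K^m$, all the answers are $\theta$.

Otherwise, the answer is determined by $u$ and the tail of the target at $y$. This tail differs between $L^s$ and $M$ only if $y\in K_{s_1}\cdots K_{s_m}$, which holds for at most one $s$. Apply Lemma 4. □

The next bound reproduces, inside the class, the complements of singletons considered in [24].

**Proposition 4.** *If a closed class has long disjunctions, then under every correction policy, learning it with success probability $2/3$ requires $2^{\Omega(n)}$ queries for infinitely many $n$.*

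*Proof.* Write strings of length $2m$ as $a_{1,0}a_{1,1}\cdots a_{m,0}a_{m,1}$. Put

$$M=(D_2)^m,\qquad L^s=\{w\in M\mid a_{1,s_1}\cdots a_{m,s_m}\in D_m\}.$$

These languages belong to the class. A string lies in $M\setminus L^s$ exactly when $a_{j,s_j}\in F\setminus E$ and $a_{j,1-s_j}\in E$ for all $j$. The sets $M\setminus L^s$ are thus nonempty and pairwise disjoint.

If the answer to a query for $M$ is $\theta$, it is $\theta$ for every $L^s$. If the answer is $w$, it is also $w$ for every $L^s$ containing $w$, and at most one $L^s$ does not contain $w$. Apply Lemma 4. □

### 4.2 Finitely Generated Classes

For finitely many constraint types, the second obstacle implies the first.

**Proposition 5.** *Let $\mathcal C$ be a finitely generated closed class with long disjunctions. Then $\mathcal C$ has a lock. Moreover, for suitable $E$ and $F$, the languages $D_m$ have definitions of size $O(m)$.*

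*Proof.* Take $T$ from Theorems 2 and 3, and call $b\in B$ *full* if $T_b=B\times B$. We first simplify $T$, much as in [22]. Let $A\subseteq B$ be a minimal member of $\mathcal C$ containing both full and non-full strings.

Choose $\beta$ maximal among the relations $T_b$ with $b\in A$ not full. The set $\{b\in A\mid\beta\subseteq T_b\}$ belongs to $\mathcal C$, because it is the intersection of $A$ with the sets $\{b\mid bcc'\in T\}$ for $(c,c')\in\beta$. It contains strings of both kinds, so it equals $A$. Hence $T_b$ is either $\beta$ or $B\times B$ for every $b\in A$.

Choose a position $i$ at which two strings of $A$ differ. Each set $\{b\in A\mid b[i]=a\}$ belongs to $\mathcal C$ and is a proper subset of $A$. By minimality, it contains strings of only one kind. So, on $A$, the relation $T_b$ depends only on $b[i]$.

Let $F=\{b[i]\mid b\in A\}$, and let $E\subseteq F$ consist of the letters that come from full strings. Then $\emptyset\ne E\subsetneq F$, and $\mathcal C$ contains

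$$S=\{b[i]\,cc'\mid b\in A,\ bcc'\in T\}=\{acc'\in FBB\mid a\in E\text{ or }(c,c')\in\beta\}.$$

Choose $c_0,c_1\in B$ in different $\beta$-classes $K_0,K_1$. The languages

$$\{ca\mid ac_jc\in S\}=BE\cup K_jF\qquad(j=0,1)$$

form a lock.

Finally, $a_1\cdots a_m\in D_m$ if and only if there are $z_0,\dots,z_m$ with $z_0=c_0$, $z_m=c_1$ and $a_jz_{j-1}z_j\in S$ for all $j$. Indeed, the sequence $z_0,\dots,z_m$ can change its $\beta$-class precisely at the steps with $a_j\in E$. Since $S$ has a fixed definition, this definition of $D_m$ has size $O(m)$. □

## 5 Learning with CQs versus Learning with Other Corrections

Every closed class contains all singletons, so none is polynomially learnable with MQs [2]. We now turn to edit distance. Blanks let the learner ask whether a partial assignment extends to a solution, an idea related to the partial queries of constraint acquisition [10].

**Proposition 6.** *A closed class without long disjunctions is learnable in polynomial time with ECQs.*

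*Proof.* Take an edge polymorphism of arity $d+3$. The answer to $\lambda$ reveals $n$, or shows that $L$ is empty.

Let $q$ be a query of length $n$ with $t$ blanks. Every $w\in L$ is at distance at least $t$ from $q$, since each blank must be replaced or deleted. A deletion would require an additional insertion. So the distance equals $t$ exactly when $w$ agrees with $q$ outside the blanks, and the teacher returns such a $w$ whenever one exists.

Thus $O(n^{d+1})$ queries give a set $G\subseteq L$ satisfying (F1). For each letter $a$ occurring at a position $i$, choose $g\in G$ with $g[i]=a$, and let $u$ be its prefix of length $i-1$. Query $ub\#^{n-i}$ for all $b\in\Sigma$ and add the answers to $G$. This gives (F2), and Proposition 1 applies. □

Theorem 4 and Propositions 3, 4 and 6 give the classification.

**Theorem 5.** *For every closed class $\mathcal C$ over a finite alphabet, exactly one of the following holds.*

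1) *$\mathcal C$ has neither a lock nor long disjunctions. It is learnable in polynomial time with CQs, and also with ECQs.*
2) *$\mathcal C$ has a lock but no long disjunctions. It requires exponentially many CQs, but is learnable in polynomial time with ECQs.*
3) *$\mathcal C$ has long disjunctions. It requires exponentially many queries under every correction policy.*

*The algorithms are deterministic, and the lower bounds hold for randomized learners.*

**Theorem 6.** *Let $\mathcal C$ be generated by a finite set $\Gamma$. Then*

$$\mathcal C\in\mathit{PolCorQ}\iff\mathcal C\text{ has no lock}.$$

*The lower bounds of Theorem 5 hold for targets with definitions of size $O(n)$ over $\Gamma$. Given $\Gamma$, it is decidable which of the three cases holds.*

*Proof.* The equivalence follows from Theorem 5 and Proposition 5. The targets of Proposition 3 are conjunctions of $m$ copies of two fixed formulas. Those of Proposition 4 have linear-size definitions by Proposition 5.

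Membership of a nonempty block language $R$ in $\mathcal C$ is decidable. By Theorem 1 it suffices to check that $R$ is closed under all operations of arity $|R|$ that preserve $\Gamma$. The set $B$ is computable as well.

By Lemma 2, we need only search for a lock with $K=B$. Long disjunctions exist exactly when $\mathcal C$ contains a language $T$ as in Theorem 3: one direction is Theorems 2 and 3, and the other is the proof of Proposition 5. Both searches are finite. □

We illustrate the criterion. A *Mal'tsev operation* is a ternary operation $\mu$ with $\mu(x,y,y)=\mu(y,y,x)=x$. For a finite group $\Sigma$, the operation $xy^{-1}z$ is of this kind, and it preserves all cosets of subgroups of $\Sigma^n$. These include linear codes.

**Corollary 1.** *The block languages closed under a fixed Mal'tsev operation are learnable in polynomial time with $O(n)$ CQs. For a fixed lattice on $\Sigma$, the sublattices of $\Sigma^n$ are learnable in polynomial time with CQs.*

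*Proof.* Suppose that there is a lock, and take $y_j\in K_j$, $c\in E$ and $a\in F\setminus E$.

In the first case $y_1a=\mu(y_0a,y_0c,y_1c)\in Q_0$. Then $y_1\in K_0$, a contradiction. The operation $e(x,y,z)=\mu(y,x,z)$ is an edge polymorphism with $d=0$.

In the second case $(y_0\vee y_1)(a\vee c)$ lies in both $Q_0$ and $Q_1$. This forces $a\vee c\in E$, and dually $a\wedge c\in E$. But then

$$y_1a=\big(y_0a\wedge y_1(a\vee c)\big)\vee y_1(a\wedge c)\in Q_0,$$

again a contradiction. An edge polymorphism is $e(w,x,y,z)=(x\wedge y)\vee(y\wedge z)\vee(x\wedge z)$. In both cases Theorem 4 applies. □

*Remark 1.* Corollary 1 connects the two results of [24].

1) The shortest strings of a pattern language are defined by equalities and constants, and they determine the pattern. CQs for this block language are simulated by replacing every correction that leads to a longer string by $\theta$. A frame satisfies the same equalities and constants as the language it generates. So we recover the learnability of pattern languages with linearly many CQs.

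2) A block language closed under a Mal'tsev operation is 0-reversible, since $\mu(u_2w,u_1w,u_1z)=u_2z$. However, the algorithm of [24] constructs the minimal automaton, which can have exponentially many states, as for $\{ww\mid w\in\Sigma^m\}$. Reversibility is also not necessary: the sublattice $\{w\in\{0,1\}^n\mid w[1]\le w[n]\}$ is not $k$-reversible for any $k\le n-2$.

**Corollary 2.** *A finitely generated closed class over $\{0,1\}$ is in PolCorQ if and only if it is preserved by $x\oplus y\oplus z$, or by both $\wedge$ and $\vee$, or by $x\wedge(y\vee\neg z)$, or by $x\vee(y\wedge\neg z)$.*

*Proof.* The first two cases follow from Corollary 1. Let $h(x,y,z)=x\wedge(y\vee\neg z)$. Given a lock, with notation as before, we would have

$$(y_0\wedge y_1)a=h(y_0a,y_1c,y_0c)=h(y_1a,y_0c,y_1c)\in Q_0\cap Q_1,$$

which is impossible. The fourth case is dual, and Theorem 6 applies to both.

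By Post's classification [23], in every other case all polymorphisms are monotone, and they all preserve $\{00,01,10\}$ or all preserve $\{11,10,01\}$. In the former case the class contains $\Sigma0\cup0\Sigma$ and $\Sigma0\cup1\Sigma$, which form a lock. The latter case is dual. □

## 6 Concluding Remarks

The table summarizes the results for finitely generated classes.

| Class | Boolean examples | MQs | CQs | ECQs |
|---|---|---|---|---|
| No lock | linear equations; implications | exponential | polynomial | polynomial |
| Lock, no long disjunctions | 2-CNF | exponential | exponential | polynomial |
| Long disjunctions | Horn clauses | exponential | exponential | exponential |

The first two rows together are the classes with an edge polymorphism, which are learnable with equivalence queries [18]. Thus corrections can replace equivalence queries for all these classes, and prefix corrections can do so exactly when there is no lock.

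Our classification concerns languages of fixed length. It does not contain the theorem of [24] on infinite $k$-reversible languages, and it would be interesting to find a comparable classification for classes that are not closed under permutation of positions. Proposition 6 relies on the blank symbol. Without it, Proposition 4 still applies, but we do not know the exact boundary for edit distance.
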